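# Identifying the Universal Label Model from Few Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal weak supervision models each labeling function by a distribution that decays exponentially with distance from the true label, in any metric space. Existing estimators for this model use three sources at a time. We ask how many sources are needed when both the metric and the unknown label prior are arbitrary. For $N$ labels, general mixture theory gives $2N-1$. We show that the triangle inequality lowers this to $O(\log^2 N)$, even if each source has its own unknown metric. This yields an estimator that converges at rate $n^{-1/2}$ on every finite metric space, with no embedding. For determining the accuracies of noisy sources to a fixed relative error, the worst-case number of sources is $\Theta(\log N)$. The same order is necessary and sufficient for exact identification when the aspect ratio is bounded. If the metric is replaced by its square, the number becomes $\Theta(N)$.

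## 1 Introduction

Weak supervision (WS) builds training labels from the votes of cheap, unreliable sources. Its central step is to learn how good each source is without seeing a true label. Shin et al. (2022) extended this step to labels in any metric space through a single distance-based *label model*.

That model is universal, but its guarantees are not. Its estimator works on triplets of sources, and its consistency results assume a known prior and an isometric embedding. Vishwakarma et al. (2022) treat general finite spaces, but they restrict the support of the prior, and their error bound does not vanish as data accumulate. This leaves a question that precedes the choice of algorithm: **how many sources does it take for their votes to determine the label model?**

The main difficulty is that the matrix $[e^{-\theta d(z,y)}]$ can be singular, and can even have rank logarithmic in the number $N$ of labels. Without a rank assumption, mixture theory asks for $2N-1$ sources. For rankings or trees, this is exponential in the size of a single label.

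We show that the triangle inequality can replace the rank assumption.

- **Exact identification:** $O(\log^2 N)$ conditionally independent sources determine the prior and all accuracies on every $N$-point metric space.
- **Estimation:** with this many sources, a minimum-distance estimator is consistent, and its sample complexity is quasi-polynomial in $N$.
- **A logarithmic threshold:** $O(\log N)$ noisy sources determine every accuracy to within 1%. With $c\log N$ sources, the accuracies can be ambiguous by a factor of $3/2$.
- **Squared distances:** the squared-distance version of the model can require linearly many sources.

For exact identification with unbounded aspect ratio, our upper and lower bounds differ by a factor of $\log N$. We do not close this gap.

## 2 Problem Formulation and Label Model

We describe the model, define identification, and recall the case where three sources suffice.

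**Problem Formulation:** Labels lie in a set $\mathcal Y$ of size $N\ge2$. Each of $n$ independent examples has a hidden label $y$ drawn from an unknown prior $p$, whose support is arbitrary. We observe only the outputs $\lambda^1,\dots,\lambda^m\in\mathcal Y$ of $m$ sources.

**Modeling the sources.** Given $y$, the sources are independent, with

$$P_a(z\mid y)=\frac{e^{-d_a(z,y)}}{Z_a(y)},\qquad Z_a(y)=\sum_{z\in\mathcal Y}e^{-d_a(z,y)},\tag{1}$$

where each $d_a$ is a metric on $\mathcal Y$. In the *standard* model, $d_a=\theta_a d$ for a known metric $d$ and unknown accuracies $\theta_a>0$. This is the model of Shin et al. (2022) without correlation potentials, which we restore in Appendix D. In the *general* model, the metrics $d_a$ are unknown and unrelated.

A model is *$\gamma$-regular* if $\gamma\le e^{-d_a(x,x')}\le1-\gamma$ for all $a$ and all $x\ne x'$. Every model is $\gamma$-regular for some $\gamma>0$. The *aspect ratio* of a metric is its largest distance divided by its smallest nonzero distance.

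**Identification.** Two models are *indistinguishable* if they give the same law to $(\lambda^1,\dots,\lambda^m)$. The sources *identify* the model if indistinguishable models always give the same law to $(y,\lambda^1,\dots,\lambda^m)$. This joint law determines the prior, the posterior used for pseudolabels, and, in the standard model, every $\theta_a$.

**When triplets suffice.** If the matrices $[e^{-d_a(z,y)}]$ are invertible, three sources suffice by classical tensor arguments (Kruskal, 1977; Allman et al., 2009). This covers metrics of negative type, including subsets of $\ell_1$ and of hyperbolic space (Meckes, 2013). On other spaces, invertibility can fail at finitely many values of $\theta$. If identification fails at one of these values, continuity also rules out any error bound that is uniform over nearby accuracies. We therefore seek results that hold at every parameter value.

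| Label space | Target | Sources in the worst case |
|---|---|---|
| Negative type | whole model | at most 3 (classical) |
| Aspect ratio at most a fixed $\Delta>1$ | whole model | $\Theta(\log N)$ |
| Any metric, noisy sources | accuracies to within 1% | $\Theta(\log N)$ |
| Any metric | whole model | $\Omega(\log N)$ and $O(\log^2N)$ |
| Any squared metric | whole model | $\Theta(N)$ |

*Table 1: The number of sources needed when the prior is unknown.*

## 3 Label Model Learning with an Unknown Prior

Set

$$k=\lceil 8\ln(N+1)\rceil,\qquad \beta=\lceil\log_2(2N)\rceil,\qquad \ell=k\beta .$$

Our estimator replaces triplets by sets of $2\ell+1$ sources.

> **Algorithm 1: Minimum-Distance Label Model Learning**
>
> **Input:** outputs of $m\ge2\ell+1$ sources on $n$ examples, a constant $\gamma$, and optionally the metric $d$.
>
> **Estimate marginals:** for each set $S$ of $2\ell+1$ sources, form the empirical law $\hat P_S$ of their outputs.
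>
> **Return** a $\gamma$-regular model, standard if $d$ is given, whose marginals $P_S$ minimize $\max_S\|P_S-\hat P_S\|_1$.

A minimizer exists by compactness. We do not claim that it can be found efficiently.

**Unbiased indicators.** A *statistic on* a set $I$ of sources is a real function $g$ of their outputs. Write $\bar g(y)=\mathbb E[g\mid y]$. For statistics on disjoint sets, $\overline{gh}=\bar g\bar h$. An *indicator family* on $I$ is a collection of statistics $(A_x)_{x\in\mathcal Y}$ on $I$ with

$$\bar A_x(y)=\mathbb 1\{x=y\}\qquad\text{and}\qquad\sum_xA_x\equiv1 .$$

Such a family lets us take expectations as though the label were observed. Our main technical result is that few sources provide one, however weak they are.

**Theorem 3.1.** *In a $\gamma$-regular model, every set of $\ell$ sources carries an indicator family with $|A_x|\le 3(3N^{3/2}/\gamma)^{\ell}$. If every $d_a$ has aspect ratio at most $\Delta$, then every set of $\lceil4\Delta\ln(2N)\rceil$ sources also carries an indicator family.*

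**Why it works.** For any two labels, a single source provides a statistic whose mean is $+1$ at the first, $-1$ at the second, and in $[-1,1]$ at every other label. The last property comes from the triangle inequality. Multiplying such tests directly would use one source for each competing label.

Instead, we add sources one at a time and track each label's leverage score, which measures how well that label can be isolated so far. The score increases from $1/(N+1)$ to at most 1, so it can grow by a fixed factor only $O(\log N)$ times. When the scores of two labels both stall, their test forces the labels to be nearly orthogonal. Multiplying $O(\log N)$ independent blocks then gives an invertible matrix.

## 4 Theoretical Analysis: Identifiability & Estimation Error

We give the positive results first and then their limits. Proofs are in Appendix C.

**Exact Identification.**

**Theorem 4.1.** *On any $N$-point label set, $2\ell+1=O(\log^2N)$ sources identify the general model, and hence the standard model. Among models of aspect ratio at most $\Delta$, $2\lceil4\Delta\ln(2N)\rceil+1$ sources also suffice.*

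The first count does not depend on the metric, the accuracies, or the prior. There is also no ambiguity from permuting the labels.

**Estimation Error.**

**Theorem 4.2.** *Suppose the true model is $\gamma$-regular and $m\ge2\ell+1$. With probability at least $1-\delta$, Algorithm 1 returns a model with*

$$\|\hat p-p\|_1+\max_{a,x,z}\;p(x)\,\big|\hat d_a(z,x)-d_a(z,x)\big|\;\le\;\Big(\frac N\gamma\Big)^{O(\log^2N)}\sqrt{\frac{\ln(m/\delta)}{n}} .$$

*In the standard model, the same bound holds for $\max_a|\hat\theta_a/\theta_a-1|$.*

There is no distortion term. For general mixtures of $N$ product distributions, the sample complexity is exponential in $N$ (Gordon et al., 2023). Section 5 shows that our quasi-polynomial factor cannot be made polynomial.

**The Logarithmic Threshold.** Call a model *noisy* if, under every label, each source errs with probability at least $1/N$.

**Theorem 4.3.** *Let $0<\varepsilon\le1/2$ and $m\ge2\lceil9\ln(N)/\varepsilon\rceil+1$. If two noisy standard models on the same $N$-point metric space are indistinguishable, then $1-\varepsilon<\theta'_a/\theta_a<1/(1-\varepsilon)$ for every $a$.*

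**Theorem 4.4.** *For each integer $t\ge2$ there is $c_t>0$ with the following property. If $1\le m\le c_t\ln N$, some $N$-point metric space of aspect ratio at most $(1+1/t)^3$ has two indistinguishable noisy standard models with $m$ sources. Their priors have disjoint supports, and their accuracies are $\theta_a=1/(t+1)$ and $\theta'_a=1/t$ for all $a$.*

Taking $t=2$ shows that Theorem 4.3 has the right order in $N$ for each fixed $\varepsilon\le1/3$. Taking $t$ large does the same for the second part of Theorem 4.1, for each fixed $\Delta>1$.

These spaces embed into a regular simplex with distortion $1+O(1/t)$. Shin et al. (2022) bound the bias of their estimator by a multiple of the excess distortion. Theorem 4.4 shows that, with few sources and an unknown prior, no estimator avoids a relative error of this order.

**Squared Distances.** Shin et al. (2022) allow powers of a metric in (1), and Vishwakarma et al. (2022) use the square. Powers below one are again metrics, so the results above apply to them. The square behaves differently.

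**Theorem 4.5.** *Take $d_a=\theta_ad^2$ in (1). Then $2N-1$ sources identify the model on every $N$-point metric space. For each $N\ge4$, there is an $N$-point metric space on which $m\le N/2-1$ sources do not, even when all accuracies are known to equal 1.*

## 5 Applications

We work out the consequences for three label types.

**Application I: Rankings.** Under any metric on permutations of $\rho$ items, Theorem 4.1 needs $O(\rho^2\log^2\rho)$ sources, whereas the general mixture bound is $2\rho!-1$.

Triplets can fail here for a familiar metric. Take the Cayley distance $d(z,y)=\rho-\mathrm{cycles}(z^{-1}y)$ and $\theta_a=\ln2$. Then $P_a(z\mid y)$ is a constant times the number of colorings $f:[\rho]\to\{0,1\}$ with $fz^{-1}y=f$.

Suppose $2^m<\rho$. For any colorings $f_1,\dots,f_m$, some two items receive equal colors in each of them. Composing $y$ on the right with the transposition of these items preserves every condition $f_az_a^{-1}y=f_a$ and flips the sign of $y$. Hence

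$$\sum_y\mathrm{sgn}(y)\prod_aP_a(z_a\mid y)=0 .$$

The uniform priors on even and on odd permutations are therefore indistinguishable. In particular, three sources fail on nine items. De et al. (2018) found the corresponding obstruction for a single source.

**Application II: Sequences.** Take $\mathcal Y=\{0,1\}^r$ with the Hamming distance, so that $N=2^r$, and let $\theta_a=1/N$. This model is $1/(2N)$-regular. Let $Q_0$ and $Q_1$ be the laws of the $m$ votes on one coordinate, given its true value. Then $\|Q_0-Q_1\|_1\le m/N$.

The uniform priors on strings of even and of odd parity give laws that differ by $2^{1-r}(Q_0-Q_1)^{\otimes r}$. For $m\le\sqrt N$, this has $\ell_1$ norm at most $N^{-r/2}$. Learning the prior thus takes $N^{\Omega(\log N)}$ examples, so the factor in Theorem 4.2 cannot be polynomial in $N/\gamma$.

**Application III: Generic Metric Spaces.** Consider the shortest-path metric of a connected $N$-vertex graph of diameter $\Delta$. By Theorem 4.1, $O(\min\{\Delta,\log N\}\log N)$ sources identify the model. No other property of the graph is needed.

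## 6 Conclusion

The universal label model can be learned on every finite metric space, under any prior, from polylogarithmically many sources. No constant number works on all spaces, and squaring the distance can raise the requirement to linear. We leave open whether $O(\log N)$ sources always give exact identification, and what happens for $d^c$ with $1<c<2$.

---

The appendix has a glossary (A), a discussion of earlier work (B), the proofs (C), and an extension to correlated sources (D).

## A Glossary

| Symbol | Definition |
|---|---|
| $N,\ m,\ n$ | numbers of labels, sources, and examples |
| $p$ | prior on the true label |
| $d_a,\ \theta_a$ | metric and accuracy of source $a$ |
| $\gamma,\ \Delta$ | regularity constant and bound on the aspect ratio |
| $\bar g(y)$ | mean of the statistic $g$ given the label $y$ |
| $A_x$ | unbiased indicator of the label $x$ |
| $k,\ \beta,\ \ell$ | block length, number of blocks, and their product |

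## B Related Work

**Weak Supervision.** Model (1) is due to Shin et al. (2022). Their result for discrete labels assumes an isometric embedding and a known prior on two values. Vishwakarma et al. (2022) combine pseudo-Euclidean embeddings with tensor decomposition for the squared-distance model. They bound the size of the prior's support by the embedding dimension and obtain near-consistency. Theorem 4.5 shows that a triplet method needs some further assumption to recover that model in full.

**Mixtures of Product Distributions.** Allman et al. (2009) use Kruskal's theorem to show that few views suffice for *generic* parameters. For all separated mixtures with $N$ components, the sharp count is $2N-1$ (Tahmasebi et al., 2018; see also Gordon et al., 2023). Vandermeulen and Saitenmacher (2022) reduce the count for identically distributed views by assuming linear independence among components. Theorem 4.1 assumes neither genericity nor linear independence.

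Chen and Moitra (2019) obtain logarithmic moment bounds for mixtures of subcubes, whose coordinate means take only three values. Our tests take arbitrary values in an interval, so counting arguments of that kind do not apply directly.

**Techniques.** Lemma C.1 says that the laws $P_a(\cdot\mid y)$ form an antipodal set in the sense of Danzer and Grünbaum (1962). Identity (3) is a form of the Christoffel–Darboux formula. The link between slow growth of a reproducing kernel and its localization is familiar for orthogonal polynomials (Breuer et al., 2010). Shrinking off-diagonal entries by entrywise products is standard (Alon, 2009). Lemma C.3 adapts the usual three-way diagonalization argument (Leurgans et al., 1993). To our knowledge, the polylogarithmic bound obtained by combining these ideas is new.

## C Proof of Theorems

### C.1 Unbiased Indicators

**Lemma C.1.** *Let $B=3N/\gamma$. For each source $a$ and labels $x\ne x'$, there is a statistic $s$ on $\{a\}$ with $|s|\le B$, $|\bar s|\le1$, $\bar s(x)=1$, and $\bar s(x')=-1$.*

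*Proof.* Write $K=e^{-d_a}$ and $q=K(x,x')$. Set

$$f=\frac{Z_a(x)}{1-q^2}\Big(\mathbb 1\{\lambda^a=x\}-q\,\mathbb 1\{\lambda^a=x'\}\Big),\qquad\text{so}\qquad\bar f(y)=\frac{Z_a(x)}{Z_a(y)}\cdot\frac{K(x,y)-qK(x',y)}{1-q^2}.$$

Then $\bar f(x)=1$ and $\bar f(x')=0$. The triangle inequality gives

$$K(x,y)\ge qK(x',y),\qquad K(x',y)\ge qK(x,y),\qquad Z_a(y)\ge K(x,y)Z_a(x).$$

The first inequality gives $\bar f\ge0$. The other two give $\bar f(y)\le K(x,y)Z_a(x)/Z_a(y)\le1$. Since $|f|\le N/\gamma$, we can take $s=2f-1$. ∎

Now fix an ordered block of $k$ sources. For $0\le j\le k$, let $H_j$ be the space of statistics on its first $j$ sources, so that $H_0$ consists of the constants. Give $H_j$ the inner product

$$\langle g,h\rangle_j=\sum_{y}\bar g(y)\bar h(y)+B^{-2j}\,U(gh),$$

where $U$ is the uniform average over all output tuples.

Let $r_{j,x}\in H_j$ represent evaluation at $x$, meaning that $\langle r_{j,x},g\rangle_j=\bar g(x)$ for all $g\in H_j$. Define

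$$R_j(x,y)=\langle r_{j,x},r_{j,y}\rangle_j=\bar r_{j,x}(y),\qquad \kappa_j(x)=R_j(x,x),\qquad C_j(x,y)=\frac{R_j(x,y)}{\sqrt{\kappa_j(x)\kappa_j(y)}} .$$

The number $\kappa_j(x)$ is the leverage score of Section 3. We have $\kappa_0(x)=1/(N+1)$. Also $\kappa_j(x)^2=\bar r_{j,x}(x)^2\le\|r_{j,x}\|_j^2=\kappa_j(x)$, so $\kappa_j(x)\le1$. The second term of the inner product then gives the pointwise bound

$$|r_{j,x}|\le(B\sqrt N)^j.\tag{2}$$

**Lemma C.2.** *The scores $\kappa_j(x)$ are nondecreasing in $j$. For all $x\ne x'$,*

$$\sum_{j=0}^{k-1}C_j(x,x')^2\le2\ln(N+1).$$

*Proof.* Fix $j<k$, and let $s$ be the statistic of Lemma C.1 for $x,x'$ on source $j+1$. For $g,h\in H_j$, conditional independence gives $\overline{sg}=\bar s\bar g$. Therefore

$$\|g\|_{j+1}\le\|g\|_j,\qquad\|sg\|_{j+1}\le\|g\|_j,\qquad\langle sg,h\rangle_{j+1}=\langle g,sh\rangle_{j+1}.$$

Put $e_x=r_{j+1,x}-r_{j,x}$. By the first of these facts,

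$$\|e_x\|_{j+1}^2=\kappa_{j+1}(x)-2\kappa_j(x)+\|r_{j,x}\|_{j+1}^2\le\kappa_{j+1}(x)-\kappa_j(x).$$

This proves monotonicity.

By the defining property of the representers,

$$\langle r_{j+1,x},s\,r_{j,x'}\rangle_{j+1}=R_j(x,x'),\qquad\langle r_{j+1,x'},s\,r_{j,x}\rangle_{j+1}=-R_j(x,x').$$

Subtract these equations and substitute $r_{j+1,\cdot}=r_{j,\cdot}+e_\cdot$. The terms without $e$ cancel by the third fact, leaving

$$2R_j(x,x')=\langle e_x,s\,r_{j,x'}\rangle_{j+1}-\langle e_{x'},s\,r_{j,x}\rangle_{j+1}.\tag{3}$$

Let $\omega_x=\kappa_{j+1}(x)/\kappa_j(x)-1$. Cauchy–Schwarz and the second fact give $2|C_j(x,x')|\le\sqrt{\omega_x}+\sqrt{\omega_{x'}}$. Hence

$$1+2C_j(x,x')^2\le(1+\omega_x)(1+\omega_{x'}).$$

Since $C_j^2\le1$, and $u\le\ln(1+2u)$ for $u\in[0,1]$,

$$C_j(x,x')^2\le\ln\frac{\kappa_{j+1}(x)}{\kappa_j(x)}+\ln\frac{\kappa_{j+1}(x')}{\kappa_j(x')} .$$

Summed over $j$, the right side telescopes to at most $2\ln(N+1)$. ∎

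**Proof of Theorem 3.1, general case.** Split the $\ell$ sources into $\beta$ blocks of size $k$. In block $i$, choose $j_i$ uniformly from $\{0,\dots,k-1\}$, independently across blocks. Set

$$G(x,y)=\prod_{i=1}^\beta C^{(i)}_{j_i}(x,y).$$

The diagonal entries of $G$ equal 1. Off the diagonal, each factor has mean square at most $1/4$ by Lemma C.2. Thus $\mathbb E\|G-\mathrm{Id}\|_F^2\le N^24^{-\beta}\le1/4$. Fix indices with $\|G-\mathrm{Id}\|_F\le1/2$, so that $\|G^{-1}\|_2\le2$.

Let $h_x=\prod_i r^{(i)}_{j_i,x}$ and $M(x,y)=\bar h_x(y)$. The blocks are disjoint, so $M=DGD$, where $D$ is diagonal with entries

$$\prod_i\kappa^{(i)}_{j_i}(x)^{1/2}\ge(N+1)^{-\beta/2}.$$

Hence $M$ is invertible, and each row of $M^{-1}$ has $\ell_1$ norm at most $2\sqrt N(N+1)^\beta\le(B\sqrt N)^\beta$.

The statistics $A^0_x=\sum_{x'}M^{-1}(x,x')h_{x'}$ have conditional means $\mathbb 1\{x=y\}$. By (2), $|h_x|\le(B\sqrt N)^{(k-1)\beta}$, so $|A^0_x|\le(B\sqrt N)^\ell$. Finally, set

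$$A_x=A^0_x+\frac1N\Big(1-\sum_{x'}A^0_{x'}\Big).\tag{4}$$

This preserves the conditional means, makes the sum identically 1, and at most triples the bound. ∎

**Proof of Theorem 3.1, bounded aspect ratio.** For one source, write $K=e^{-d_a}$. The statistic $\mathbb 1\{\lambda^a=x\}-K(x,\lambda^a)/N$ has conditional mean $S(x,y)/Z_a(y)$, where

$$S(x,y)=K(x,y)-\frac1N\sum_zK(x,z)K(z,y).$$

The matrix $S$ is symmetric and has positive diagonal. Its entries are nonnegative by the triangle inequality.

Take $x\ne y$ with $S(x,x)\ge S(y,y)$, and put $q=K(x,y)$. For every $z$,

$$K(x,z)\ge qK(y,z),\qquad|K(x,z)-K(y,z)|\le1-q,\qquad K(x,z)\ge q^\Delta.$$

These inequalities give, respectively,

$$S(x,y)\le S(y,y),\qquad S(x,x)+S(y,y)-2S(x,y)\ge1-q^2,\qquad S(x,x)\le1-q^{2\Delta}\le\Delta(1-q^2).$$

It follows that

$$\frac{S(x,y)^2}{S(x,x)S(y,y)}\le\frac{S(x,y)}{S(x,x)}\le1-\frac{1-q^2}{2S(x,x)}\le1-\frac1{2\Delta}.$$

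For each $x$, multiply these statistics over $\lceil4\Delta\ln(2N)\rceil$ sources. After positive scaling of rows and columns, the matrix of conditional means has unit diagonal and off-diagonal entries of size at most $1/(2N)$. It is therefore invertible. Invert it and apply (4). ∎

### C.2 Identification and Estimation

**Lemma C.3.** *Consider two $\gamma$-regular models and disjoint sets of sources $I$, $J$, and $\{a\}$. Let $(A_x)$ be an indicator family on $I$ for the first model, and let $(A'_x)$ be one on $J$ for the second. Suppose both are bounded by $L\ge1$. Let $\tau$ be the $\ell_1$ distance between the two laws on $I\cup J\cup\{a\}$, and put $\eta=N^2L^2\tau/\gamma$. Then, for every $x$,*

$$|p(x)-p'(x)|\le2\eta,\qquad p(x)\,\|P_a(\cdot\mid x)-P'_a(\cdot\mid x)\|_1\le3\eta .$$

*Proof.* Write $\mathbb E$ and $\mathbb E'$ for expectations in the two models. Let $\Gamma(x,x')=\mathbb E[A_xA'_{x'}]$ and $\Gamma'(x,x')=\mathbb E'[A_xA'_{x'}]$. For any statistic $\phi$ on $\{a\}$ with $|\phi|\le1$,

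$$\mathbb E[A_xA'_{x'}\phi]=\Gamma(x,x')\,\mathbb E[\phi\mid x],\qquad\mathbb E'[A_xA'_{x'}\phi]=\Gamma'(x,x')\,\mathbb E'[\phi\mid x'].$$

The left sides differ by at most $L^2\tau$, as do $\Gamma(x,x')$ and $\Gamma'(x,x')$. Maximizing over $\phi$ gives

$$|\Gamma(x,x')|\cdot\|P_a(\cdot\mid x)-P'_a(\cdot\mid x')\|_1\le2L^2\tau.\tag{5}$$

For $x\ne x'$, the statistic $\mathbb 1\{\lambda^a=x\}-\mathbb 1\{\lambda^a=x'\}$ has mean at least $\gamma/N$ under $P_a(\cdot\mid x)$ and at most $-\gamma/N$ under $P'_a(\cdot\mid x')$. So (5) gives $|\Gamma(x,x')|\le\eta/N$.

Row $x$ of $\Gamma$ sums to $\mathbb E[A_x]=p(x)$. Column $x$ sums to $\mathbb E[A'_x]$, which is within $L\tau\le\eta/N$ of $p'(x)$. Thus $\Gamma(x,x)$ is within $\eta$ of both $p(x)$ and $p'(x)$, which proves the first claim. By (5) with $x'=x$, the second quantity is at most $2L^2\tau+2\eta\le3\eta$. ∎

**Proof of Theorem 4.1.** Take two indistinguishable models and a $\gamma$ for which both are regular. For each source $a$, choose $I$ and $J$ among the other sources, of the size required by Theorem 3.1. Lemma C.3 with $\tau=0$ gives $p=p'$, and gives $P_a(\cdot\mid x)=P'_a(\cdot\mid x)$ whenever $p(x)>0$. So the joint laws agree. Moreover,

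$$d_a(z,x)=\ln P_a(x\mid x)-\ln P_a(z\mid x),\tag{6}$$

which determines $\theta_a$ in the standard model. ∎

**Proof of Theorem 4.2.** For each set $S$, Cauchy–Schwarz gives $\mathbb E\|\hat P_S-P_S\|_1\le\sqrt{N^{2\ell+1}/n}$. Changing one example changes this norm by at most $2/n$. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$,

$$\max_S\|\hat P_S-P_S\|_1\le\xi:=\sqrt{\frac{N^{2\ell+1}}{n}}+\sqrt{\frac{2\ln(m^{2\ell+1}/\delta)}{n}} .$$

The true model is feasible in Algorithm 1, so the returned model is within $2\xi$ of it on every $S$. Apply Lemma C.3 with $\tau\le2\xi$ and $L=3(3N^{3/2}/\gamma)^\ell$. This gives $\|\hat p-p\|_1\le2N\eta$.

All conditional probabilities are at least $\gamma/N$, so (6) gives

$$p(x)\,|\hat d_a(z,x)-d_a(z,x)|\le3N\eta/\gamma.$$

In the standard model, choose $x$ with $p(x)\ge1/N$ and any $z\ne x$. Since $d_a(z,x)\ge\gamma$, we get $|\hat\theta_a/\theta_a-1|\le3N^2\eta/\gamma^2$. All three bounds have the stated form. ∎

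### C.3 Accuracies from Logarithmically Many Sources

Let $k_\varepsilon=\lceil9\ln(N)/\varepsilon\rceil$, and take two models as in Theorem 4.3.

**Lemma C.4.** *Suppose that $\theta'_a\le2\theta_a$ for all $a$ in a set $I$ of $k_\varepsilon$ sources. Then $\theta'_b>(1-\varepsilon)\theta_b$ for every $b\notin I$.*

*Proof.* Suppose instead that $\theta'_b\le(1-\varepsilon)\theta_b$. Let $x$ maximize

$$w(y)=\frac{p(y)}{\prod_{a\in I\cup\{b\}}Z_a(y)}.$$

Let $x'$ be a nearest neighbor of $x$. Put $D=d(x,x')$ and $\alpha_a=\theta_aD$. Since the first model is noisy, $1/N\le Ne^{-\alpha_b}$, so $e^{\alpha_b}\le N^2$.

Consider the statistic

$$F=\Big(\mathbb 1\{\lambda^b=x'\}-e^{-\theta'_bD}\,\mathbb 1\{\lambda^b=x\}\Big)\prod_{a\in I}\Big(\mathbb 1\{\lambda^a=x\}-e^{-2\alpha_a}\,\mathbb 1\{\lambda^a=x'\}\Big).$$

In the second model, every factor has nonnegative conditional mean, by the triangle inequality and $\theta'_a\le2\theta_a$. So $\mathbb E'[F]\ge0$. We show that $\mathbb E[F]<0$.

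Define $u=u(y)\in[0,2]$ by $d(x',y)-d(x,y)=(1-u)D$. Then $u(x)=0$, and the triangle inequality gives $d(x,y)\ge uD/2$. In the first model,

$$\mathbb E[F]=\sum_yw(y)\,v_b(y)\prod_{a\in I}v_a(y),$$

where

$$v_a(y)=e^{-\theta_ad(x,y)}\big(1-e^{-\alpha_a(3-u)}\big),\qquad v_b(y)=e^{-\theta_bd(x,y)}\big(e^{-\alpha_b(1-u)}-e^{-\theta'_bD}\big).$$

For $a\in I$, the bound $d(x,y)\ge uD/2$ and the convexity of $\sinh$ on $[0,\infty)$ give

$$0<\frac{v_a(y)}{v_a(x)}\le\frac{\sinh(\alpha_a(3-u)/2)}{\sinh(3\alpha_a/2)}\le1-\frac u3\le e^{-u/3}.$$

For source $b$, we have $v_b(x)\le-\varepsilon\alpha_be^{-\alpha_b}$, and $v_b(y)\le0$ whenever $u\le\varepsilon$. When $u>\varepsilon$,

$$v_b(y)\le e^{-\alpha_bu/2}e^{-\alpha_b}(e^{\alpha_bu}-1)\le u\,\alpha_be^{-\alpha_b}e^{\alpha_bu/2}\le uN^2\alpha_be^{-\alpha_b}.$$

The function $ue^{-k_\varepsilon u/3}$ is decreasing for $u\ge\varepsilon$, so it is at most $\varepsilon N^{-3}$ there. Using $w(y)\le w(x)$, we conclude that

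$$\mathbb E[F]\le w(x)\,\alpha_be^{-\alpha_b}\Big(\prod_{a\in I}v_a(x)\Big)\Big(-\varepsilon+\frac{(N-1)\varepsilon}{N}\Big)<0 .$$

This contradicts indistinguishability. ∎

**Proof of Theorem 4.3.** After swapping the models if necessary, at least $k_\varepsilon+1$ sources have $\theta'_a\le\theta_a$. Lemma C.4 then gives $\theta'_b>(1-\varepsilon)\theta_b$ for every $b$. In particular, $\theta_b\le2\theta'_b$ for every $b$. So the lemma also applies with the models exchanged, which gives the other inequality. ∎

### C.4 Lower Bound

**Proof of Theorem 4.4.** Put $\eta=1/(6t)$ and $D=(t+1)m$. Fix an integer $T\ge1$, depending only on $t$, with $\eta^2T/4\ge2+\ln T$. Let $r=TD$ and $N_0=\lfloor e^{\eta^2r/4}\rfloor$. If $c_t$ is small enough, then $N\ge N_0$ and $N>3^{t+3}$.

*A low-degree kernel.* Choose $\mathcal Y_0\subseteq\mathcal Y$ of size $N_0$. Hoeffding's inequality and a union bound give vectors $v_y\in\{\pm1\}^r$, for $y\in\mathcal Y_0$, such that $|\langle v_z,v_y\rangle|\le\eta r$ whenever $z\neq y$. Set $v_y=0$ outside $\mathcal Y_0$. Define $K(y,y)=1$ and

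$$K(z,y)=\tfrac12\big(1+\langle v_z,v_y\rangle/r\big)\qquad(z\ne y).$$

For $y\in\mathcal Y_0$, this formula also holds at $z=y$.

The nonzero values of $d_0=-\ln K$ lie between $\ln\frac2{1+\eta}\ge0.6$ and $\ln\frac2{1-\eta}$. Any two of them have ratio at most $1+4\eta\le\min\{4/3,\,1+1/t\}$.

Polynomials of degree at most $D$ span a space of functions on $\{\pm1\}^r$ of dimension at most $(eT)^D<N_0$. So there is a nonzero $c:\mathcal Y\to\mathbb R$, supported on $\mathcal Y_0$, with

$$\sum_yc(y)F(v_y)=0\qquad\text{for every polynomial $F$ of degree at most }D.\tag{7}$$

*The metric.* Put $\sigma_y=t+1$ if $c(y)>0$, and $\sigma_y=t$ otherwise. Define

$$d(z,y)=\sigma_z\sigma_y\,d_0(z,y).$$

For distinct $x,y,z$,

$$\frac{d(x,z)}{d(x,y)+d(y,z)}\le\frac43\cdot\frac{\sigma_x\sigma_z}{\sigma_y(\sigma_x+\sigma_z)}\le\frac43\cdot\frac{t+1}{2t}\le1 .$$

Thus $d$ is a metric, and its aspect ratio is at most $(1+1/t)^3$.

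*The two models.* Let $\theta=1/(t+1)$ and $\theta'=1/t$. Then

$$e^{-\theta d(z,y)}=K(z,y)^{\sigma_z}\ \text{ if }c(y)>0,\qquad e^{-\theta'd(z,y)}=K(z,y)^{\sigma_z}\ \text{ if }c(y)<0.$$

For fixed $z_1,\dots,z_m$, the product $\prod_aK(z_a,y)^{\sigma_{z_a}}$ agrees on $\mathcal Y_0$ with a polynomial in $v_y$ of degree at most $D$. Let $c_+$ and $c_-$ be the positive and negative parts of $c$. By (7),

$$\sum_yc_+(y)\prod_aK(z_a,y)^{\sigma_{z_a}}=\sum_yc_-(y)\prod_aK(z_a,y)^{\sigma_{z_a}}.\tag{8}$$

Let $Z(y)=\sum_zK(z,y)^{\sigma_z}$. Summing (8) over all outputs shows that $c_+Z^m$ and $c_-Z^m$ have the same total $W>0$. Take $p=c_+Z^m/W$ and $p'=c_-Z^m/W$. These priors have disjoint supports, and (8) says that $(p,\theta)$ and $(p',\theta')$ are indistinguishable.

Finally, $K\ge1/3$, so in both models each wrong output has unnormalized weight at least $3^{-(t+3)}$. Since $N>3^{t+3}$, each source errs with probability at least $1/2$ under every label. Both models are therefore noisy. ∎

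### C.5 Squared Distances

**Proof of Theorem 4.5.** The identities $\bar f(x)=1$ and $\bar f(x')=0$ in Lemma C.1 do not use the triangle inequality. Given $N-1$ sources and a label $x$, assign one source to each $x'\ne x$ and multiply the corresponding statistics $f$. Applying (4) gives an indicator family. Lemma C.3 does not use the triangle inequality either, so $2N-1$ sources suffice.

For the lower bound, take $\mathcal Y=\mathbb Z_N$ and the chord distance $\chi(z,y)=2|\sin(\pi(z-y)/N)|$. No three points of a circle are collinear, so $\chi$ satisfies strict triangle inequalities on distinct triples. Define

$$d=\sqrt{-\ln(1-\epsilon\chi^2)} .$$

Since $d/\sqrt\epsilon\to\chi$ as $\epsilon\to0$, this is a metric for small $\epsilon>0$. With $\theta_a=1$,

$$e^{-d(z,y)^2}=1-2\epsilon+2\epsilon\cos\frac{2\pi(z-y)}N ,$$

and the normalizer does not depend on $y$. The likelihood of any $m$ outputs is thus a trigonometric polynomial in $y$ of degree at most $m$. If $2m+2\le N$, it is orthogonal on $\mathbb Z_N$ to $\cos(2\pi(m+1)y/N)$. Hence the distinct priors

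$$p_\pm(y)=\frac1N\Big(1\pm\cos\frac{2\pi(m+1)y}{N}\Big)$$

are indistinguishable. ∎

## D Extension to Correlated Sources

The full model of Shin et al. (2022) adds terms $-\theta_{a,b}\,d(\lambda^a,\lambda^b)$ to the exponent, one for each edge of a known graph $E$. If $E$ has at least $2\ell+1$ connected components, counting isolated sources, then $p$ and all the $\theta_a$ and $\theta_{a,b}$ are identified.

To see this, treat each component $C$ as a single source, and put $\theta_C=\sum_{a\in C}\theta_a$. The components are independent given $y$. All sources in $C$ output the same label $z$ with probability $e^{-\theta_Cd(z,y)}/Z_C(y)$, and the triangle inequality gives $Z_C(y)\ge e^{-\theta_Cd(x,y)}Z_C(x)$.

Lemmas C.1–C.3 and Theorem 3.1 therefore hold with these unanimous votes in place of single votes. Only the finite constants change, and $\ell$ stays the same. This identifies $p$, along with the law of each component given any $x$ with $p(x)>0$.

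Fix such an $x$ and any $x'\ne x$. Restrict the outputs of $C$ to $\{x,x'\}$, and write $\xi_a=\mathbb 1\{\lambda^a=x'\}$. Up to an additive constant, the conditional log-probability is

$$-d(x,x')\Big(\sum_{a\in C}\theta_a\xi_a+\sum_{(a,b)\in E,\ a,b\in C}\theta_{a,b}\,(\xi_a+\xi_b-2\xi_a\xi_b)\Big).$$

The quadratic coefficients of this multilinear polynomial determine the $\theta_{a,b}$. Its linear coefficients then determine the $\theta_a$.
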